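# An approximate description of the cut polytope and the cut cone of graphs with an excluded minor

Claude

*Autonomous unpublished manuscript*

Barahona and Mahjoub proved that the cycle inequalities and the bounds define the cut polytope $P_C(G)$ exactly when $G$ has no $K_5$ minor. We extend this theorem to every excluded minor, at the price of an arbitrarily small relative error in each coordinate. Let $G$ have $n$ nodes and no $K_t$ minor. Consider the valid inequalities, on all pairs of nodes, whose supports have treedepth $O(t^2\varepsilon^{-2}\log^6 n)$. If $x$ satisfies them, then some $z\in P_C(G)$ has $|z(e)-x(e)|\le\varepsilon\min\{x(e),1-x(e)\}$ on every edge. This describes the cut cone up to factors $1\pm\varepsilon$ and gives a linear program of quasi-polynomial size for fixed $t$ and $\varepsilon$. A one-sided version holds for signed graphs with no odd $K_t$ minor.

*Key words:* Cut polytope, cut cone, graph minors, sparsest cut, signed graphs.

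## 1. Introduction and notation

Let $G=(V,E)$ be a finite simple graph with $n\ge3$ nodes. For $S\subseteq V$, the cut $\delta(S)$ consists of the edges joining $S$ to $V\setminus S$. The convex hull of the incidence vectors of cuts is the *cut polytope* $P_C(G)$, and the cone they generate is the *cut cone*. We write $K_V$ for the complete graph on $V$.

Building on a theorem of Seymour [21], Barahona and Mahjoub [5] showed that the cycle inequalities and the bounds $0\le x(e)\le1$ define $P_C(G)$ if and only if $G$ has no $K_5$ minor. Equivalently [4], these are the graphs for which $P_C(G)$ is the projection of the polytope defined on $K_V$ by the triangle inequalities
$$x(uv)\le x(ur)+x(rv),\qquad x(uv)+x(ur)+x(rv)\le2. \tag{1.1}$$
Our purpose is to find inequalities that can replace (1.1) when a larger complete graph is excluded.

The *treedepth* of a graph is the least $k$ for which its nodes can be arranged in a rooted forest, with at most $k$ nodes on each root-to-leaf path, so that every edge joins a node to one of its ancestors. The *support* of $a^Tx\le\alpha$ is the graph formed by the edges with $a(e)\ne0$.

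For $k\ge3$, let $R_k(V)$ be the set of vectors satisfying every inequality that is valid for $P_C(K_V)$ and has a support of treedepth at most $k$. This is a polytope, since it suffices to take the facets of $P_C(H)$ for finitely many graphs $H$. Let $R_k(G)$ be its projection on $\mathbb R^E$. The theorem of [5] says that $R_3(G)=P_C(G)$ exactly when $G$ has no $K_5$ minor.

We shall prove that if $G$ has no $K_t$ minor and $k$ is of order $t^2\varepsilon^{-2}\log^6n$, then for every $x\in R_k(G)$ there is $z\in P_C(G)$ with
$$|z(e)-x(e)|\le\varepsilon\min\{x(e),1-x(e)\}\qquad\text{for all } e\in E. \tag{1.2}$$
The error is relative, so the statement keeps its force arbitrarily close to each extreme point of $P_C(G)$. In particular it applies to the cut cone, from which the theorem of [5] is derived.

The description is approximate, and some error is unavoidable for $t\ge6$. Avis and Tiwary [3] found graphs with no $K_6$ minor whose cut polytopes need extended formulations of size $2^{n^{\Omega(1)}}$. We do not know whether $k$ can be made independent of $n$ in (1.2).

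Exact extensions of [5] are known for graphs with no $K_{3,3}$ minor [6] and, by Guenin's theorem [11], for signed graphs with no odd $K_5$ minor. For an arbitrary excluded minor, a fixed level of the Sherali–Adams hierarchy approximates the maximum cut within $\varepsilon$ times the total weight [16, 20]. An additive error of this kind gives no information on the cone. The decompositions of [13] and the $\ell_1$ embedding of planar metrics in [17] give relative errors, but lose a constant factor.

The work closest to ours in method is that of Cohen-Addad, Le, Pilipczuk and Pilipczuk [7]. They embed minor-free metrics with expected distortion $1+\varepsilon$ into graphs of small treedepth, and Le [15] has since obtained treewidth $O_t(\varepsilon^{-1}\log n)$. From [7] we take the idea of recursing on cheap separators made of a few clusters of a hierarchical partition. A distortion bound allows a negative coefficient of an inequality to be rerouted along a path, but not a positive one. We therefore need a stronger property than small distortion, which we prove directly.

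Section 2 shows how to move an inequality to another support, and Section 3 constructs the separators. The main theorem and its consequences are in Section 4. Section 5 gives the corresponding extension of Guenin's theorem.

For $X\subseteq V$, we denote by $G[X]$ the induced subgraph, by $E(X)$ its edge set, and by $N(X)$ the set of neighbors of $X$ outside $X$. For $w\in\mathbb R^E$ and $F\subseteq E$, put $w(F)=\sum_{e\in F}w(e)$. A *$K_s$-model* is a family of $s$ disjoint, connected, pairwise adjacent node sets, called *branch sets*.

Distinct points of a metric may be at distance zero. A metric $U$ is an *ultrametric* if $U(u,v)\le\max\{U(u,r),U(r,v)\}$ for all $u,v,r$. For $e=uv$ we write $U(e)=U(u,v)$, and $U(e,Z)$ is the least distance from an end of $e$ to a node of $Z$. Logarithms are to base 2 unless indicated, and $c,c_0,c_1,\dots$ are absolute constants, each at least 1.

## 2. Elimination of edges from an inequality

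Fix a vector $x$ on $K_V$ that satisfies (1.1), and put
$$d(u,v)=\min\{x(uv),1-x(uv)\},\qquad d(u,u)=0.$$
Let $u,r$ be distinct nodes. For $v\ne r$ define the affine function
$$\ell_v(z)=\begin{cases}z(rv)&\text{if }x(ur)\le\frac12,\\ 1-z(rv)&\text{otherwise.}\end{cases}$$
Then $\ell_u(x)=d(u,r)$. In either case, every $z$ satisfying (1.1) has
$$|z(uv)-\ell_v(z)|\le\ell_u(z)\qquad\text{for } v\ne u,r. \tag{2.1}$$
The function $\lambda\mapsto\min\{\lambda,1-\lambda\}$ is 1-Lipschitz, so (2.1) with $z=x$ gives $d(u,v)\le d(r,v)+d(u,r)$. Thus $d$ is a metric.

Call a graph $H$ on $V$ a *host* for $G$ if the ends of every edge of $E\setminus E(H)$ have a common neighbor in $H$. For such an edge $e=uv$, let $\pi_H(e)$ be the minimum of $\min\{d(u,r),d(v,r)\}$ over these common neighbors $r$. For $e\in E\cap E(H)$, put $\pi_H(e)=0$.

The operation in the next lemma is the triangular elimination of Avis, Imai and Ito [2]. We need to know its cost at $x$.

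**Lemma 2.2.** *Let $H$ be a host for $G$, and let $a^Tz\le\alpha$ be valid for $P_C(G)$. Then there is an inequality $b^Tz\le\beta$, valid for $P_C(K_V)$ and with support in $H$, such that*
$$b^Tx-\beta\ \ge\ a^Tx-\alpha-2\sum_{e\in E}|a(e)|\,\pi_H(e).$$

**Proof.** For each $e=uv\in E\setminus E(H)$, choose a common neighbor $r$ and name the ends so that $\pi_H(e)=d(u,r)$. Add to $a^Tz\le\alpha$ the inequality
$$-a(e)\bigl(z(uv)-\ell_v(z)\bigr)-|a(e)|\,\ell_u(z)\le0,$$
which is valid by (2.1). This cancels the coefficient of $e$. The only other coefficients it changes are those of $ur$ and $vr$, which are edges of $H$. By (2.1), its left-hand side at $x$ is at least $-2|a(e)|\,d(u,r)$. □

We shall replace $d$ by an ultrametric, using the theorem of Fakcharoenphol, Rao and Talwar [9]. It says that every metric on $n$ points is dominated by a random ultrametric that stretches each distance by $O(\log n)$ in expectation. Averaging, and rounding distances up to powers of 2, gives the following form.

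**Theorem 2.3** [9]. *For every $w\in\mathbb R_+^E$ there is an ultrametric $U\ge d$ on $V$, whose nonzero values are integer powers of 2, such that*
$$\sum_{e\in E}w(e)U(e)\le c_0\log n\sum_{e\in E}w(e)d(e).$$

## 3. Construction of separators

In this section $G=(V,E)$ is any graph with $\nu\ge2$ nodes. We are given $w\in\mathbb R_+^E$ and an ultrametric $U$ whose nonzero values are integer powers of 2. Put $W=\sum_{e\in E}w(e)U(e)$, and let $\Delta(C)$ be the $U$-diameter of a node set $C$. A node set is *heavy* if it has more than $2\nu/3$ nodes, and *light* otherwise.

**Lemma 3.1.** *For every $M>0$ there are a set $Z_0$ of at most $2M+1$ nodes and a partition $\mathcal P$ of $V$ into connected light sets such that*

(a) *$\Delta(C)\,w(\delta(C))\le W/M$ for all $C\in\mathcal P$;*

(b) *$U(e,Z_0)\le U(e)$ for every edge $e$ joining two different parts.*

**Proof.** A *cluster* is either a single node or the node set of a component of $(V,\{e:U(e)\le\rho\})$ for some $\rho\ge0$. Any two clusters are nested or disjoint.

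A component for the threshold $\rho$ has diameter at most $\rho$. Hence a cluster $C$ with at least two nodes is a component for the threshold $\Delta(C)$. It follows that $U(e)>\Delta(C)$ for $e\in\delta(C)$, and that distinct nested clusters of this kind have distinct diameters.

Fix an edge $e$ and one of its ends. Among the clusters containing that end but not the other, the nonzero diameters are distinct powers of 2 smaller than $U(e)$. Their sum is at most $U(e)$. Therefore
$$\sum_{C\text{ a cluster}}\Delta(C)\,w(\delta(C))\le2W,$$
and at most $2M$ clusters violate the inequality in (a). Put one node of each into $Z_0$. The heavy clusters form a chain; if there are any, add to $Z_0$ a node of the smallest.

Let $\mathcal P$ consist of the single nodes of $Z_0$ and the maximal clusters disjoint from $Z_0$. Its parts are connected and light, and they satisfy (a). If $e$ joins two parts, the component containing $e$ for the threshold $U(e)$ must meet $Z_0$. This gives (b). □

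The next lemma is a version with costs of the separator argument of Plotkin, Rao and Smith [18], which develops that of Alon, Seymour and Thomas [1].

For use in Section 5 we allow a choice of roots. A family $\mathcal I$ of node sets is *$s$-extendable* if it contains $\emptyset$, is closed under taking subsets, and has the following property: whenever $I\in\mathcal I$, $|I|<s$, and $Y$ is a heavy set disjoint from $I$, some $v\in Y$ has $I\cup\{v\}\in\mathcal I$. The family of all node sets is an example. A model is *rooted in $\mathcal I$* if one can choose a node in each branch set so as to obtain a member of $\mathcal I$.

**Lemma 3.2.** *Let $\mathcal P$ be a partition of $V$ into connected sets, and let $p\in\mathbb R_+^E$ with $p(E)>0$. Let $0<\gamma\le1$, and let $\mathcal I$ be $s$-extendable. Suppose that $G$ has no $K_s$-model rooted in $\mathcal I$. Then there are at most*
$$\tau=c_1s^2\gamma^{-1}\log\nu$$
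*parts, and a set $R$ of edges between different parts with $p(R)\le2\gamma\,p(E)$, whose deletion leaves only light components.*

**Proof.** Let $m=|E|$ and $q(e)=p(e)+p(E)/m$. Then $q(E)=2p(E)$ and $q(e)\ge q(E)/2m$. Put $D=2+2\log_{1+\gamma}(2m)$.

We may assume that $G$ has a heavy component. We maintain a heavy connected union of parts $Y$, an edge set $R$, and sets $T_1,\dots,T_j$ with $j<s$, subject to three conditions:

(i) the $T_i$ are disjoint from $Y$ and form a $K_j$-model rooted in $\mathcal I$, and each is a union of at most $1+sD$ parts;

(ii) every edge of $\delta(Y)$ is in $R$ or has an end in some $T_i$;

(iii) $q(R)\le\gamma\,\bigl(q(E)-q(E(Y))\bigr)$.

Initially $Y$ is the heavy component, $R=\emptyset$ and $j=0$.

A step begins by discarding the sets $T_i$ that have no neighbor in $Y$. Choose $v\in Y$ that extends the set of remaining roots to a member of $\mathcal I$. Contract the parts inside $Y$, and let $L_0,\dots,L_h$ be the breadth-first layers from the part containing $v$, regarded as subsets of $Y$.

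*Case 1: $h\le D$.* For each $i$, join $L_0$ by a shortest path of parts to a part adjacent to $T_i$. The union of $L_0$ and these paths is a new branch set $T_{j+1}$, with root $v$. By hypothesis $j+1<s$. Put $G'=G[Y\setminus T_{j+1}]$.

*Case 2: $h>D$.* Let $R_i$ be the set of edges between $L_i$ and $L_{i+1}$, and put
$$A_i=q\bigl(E(L_0\cup\dots\cup L_i)\bigr),\qquad B_i=q\bigl(E(L_{i+1}\cup\dots\cup L_h)\bigr).$$
For $1\le i\le h-2$, both numbers lie between $q(E)/2m$ and $q(E)$. If $q(R_i)>\gamma\min\{A_i,B_i\}$, then
$$A_{i+1}>(1+\gamma)A_i\quad\text{or}\quad B_{i-1}>(1+\gamma)B_i.$$
Both sequences are monotone, so each alternative holds for at most $\log_{1+\gamma}(2m)$ of these indices. Since $h>D$, some $i$ has $q(R_i)\le\gamma\min\{A_i,B_i\}$. Add $R_i$ to $R$ and put $G'=G[Y]-R_i$.

If $G'$ has a heavy component, it becomes the new $Y$. Conditions (i) and (ii) are preserved. So is (iii), because in Case 2 the new $Y$ lies on one side of $R_i$, and $q(E(Y))$ drops by at least $\min\{A_i,B_i\}$.

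The set $Y$ shrinks at every step, so eventually $G'$ has no heavy component. At that point delete $R$ and the parts in the current branch sets. By (ii), each remaining component lies either in $G'$ or in the light set $V\setminus Y$, and so is light. Condition (iii) and the choice made in the last step give $p(R)\le q(R)\le\gamma q(E)$. Finally, at most $s(1+sD)$ parts were deleted, and this is at most $\tau$ for a suitable $c_1$. □

The two lemmas combine as follows.

**Theorem 3.3.** *Let $0<\eta\le1$, let $\mathcal I$ be $s$-extendable, and suppose that $G$ has no $K_s$-model rooted in $\mathcal I$. Then there are a nonempty set $Z$ of at most $c_2s^2\eta^{-2}\log\nu$ nodes and a partition of $V$ into light sets such that*
$$\sum_{e\in F}w(e)\,U(e,Z)\le\eta W,$$
*where $F$ is the set of edges joining different sets of the partition.*

**Proof.** Put $\gamma=\eta/4$, take $\tau$ from Lemma 3.2, and apply Lemma 3.1 with $M=2\tau/\eta$. Add an arbitrary node to $Z_0$ if it is empty. If $W=0$, then $Z_0$ and $\mathcal P$ satisfy the theorem by 3.1(b).

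Otherwise apply Lemma 3.2 with $p(e)=w(e)U(e)$. Partition $V$ into the deleted parts and the remaining components. Let $Z$ consist of $Z_0$ and one node from each deleted part. Then $|Z|\le2M+1+\tau$, which is within the stated bound.

An edge $e\in F$ either leaves a deleted part $C$ or belongs to $R$. In the first case $U(e,Z)\le\Delta(C)$. In the second, $U(e,Z)\le U(e)$ by 3.1(b). The sum is therefore at most $\tau W/M+2\gamma W=\eta W$. □

## 4. Graphs with no $K_t$ minor

We can now prove the main result.

**Theorem 4.1.** *Let $G$ have $n\ge3$ nodes and no $K_t$ minor, let $0<\varepsilon\le1$, and let*
$$k\ge c\,t^2\varepsilon^{-2}\log^6n.$$
*Then for every $x\in R_k(G)$ there is $z\in P_C(G)$ such that*
$$|z(e)-x(e)|\le\varepsilon\min\{x(e),1-x(e)\}\qquad\text{for all }e\in E.$$

**Proof.** Extend $x$ to a point of $R_k(V)$. It satisfies (1.1), so we may define $d$ as in Section 2.

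Suppose that the box $\{z:|z(e)-x(e)|\le\varepsilon d(e)\text{ for all }e\in E\}$ misses $P_C(G)$. Strict separation gives an inequality $a^Tz\le\alpha$, valid for $P_C(G)$, with
$$a^Tx-\alpha>\varepsilon\sum_{e\in E}w(e)d(e),\qquad\text{where } w(e)=|a(e)|. \tag{4.2}$$
Take $U$ from Theorem 2.3, and put $W(X)=\sum_{e\in E(X)}w(e)U(e)$. Set
$$h_0=\lceil\log_{3/2}n\rceil,\qquad\eta=\frac{\varepsilon}{2c_0h_0\log n},\qquad K=\lceil c_2t^2\eta^{-2}\log n\rceil.$$

We claim that for every integer $h\ge0$ and every nonempty $X\subseteq V$ with $|X|\le(3/2)^h$, the graph $G[X]$ has a host $H_X$ of treedepth at most $Kh+1$ with
$$\sum_{e\in E(X)}w(e)\,\pi_{H_X}(e)\le\eta h\,W(X). \tag{4.3}$$

This is clear if $|X|=1$. Otherwise apply Theorem 3.3 to $G[X]$, with $s=t$ and with $\mathcal I$ the family of all subsets of $X$. We get a set $Z$ of at most $K$ nodes and a partition of $X$ into sets $X_i$ of size at most $(3/2)^{h-1}$. Induction on $h$ supplies the hosts $H_{X_i}$. Form $H_X$ from their disjoint union by joining every node of $Z$ to all other nodes of $X$.

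Placing $Z$ on a path above the forests of the graphs $H_{X_i}-Z$ shows that $H_X$ has treedepth at most $Kh+1$. An edge $e$ between different sets $X_i$ either has an end in $Z$ or has every node of $Z$ as a common neighbor of its ends. In both cases $\pi_{H_X}(e)\le U(e,Z)$. These edges therefore contribute at most $\eta W(X)$ to (4.3). The others contribute at most $\eta(h-1)\sum_iW(X_i)\le\eta(h-1)W(X)$. The claim follows.

Take $X=V$ and $h=h_0$. For a suitable $c$, the host $H=H_V$ has treedepth at most $k$. By (4.3) and Theorem 2.3,
$$2\sum_{e\in E}w(e)\pi_H(e)\le\varepsilon\sum_{e\in E}w(e)d(e).$$
Lemma 2.2 and (4.2) now give a valid inequality, with support in $H$, that is violated by $x$. This contradicts $x\in R_k(V)$. □

For a graph with no $K_5$ minor, every inequality valid for the cut cone is a nonnegative combination of triangle inequalities. Theorem 4.1 has a similar dual form.

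**Corollary 4.4.** *Let $G,\varepsilon,k$ be as in Theorem 4.1, and let $a^Tx\le0$ be valid for the cut cone of $G$. Then*
$$\sum_{e\in E}\bigl(a(e)-\varepsilon|a(e)|\bigr)x(e)\le0$$
*is a nonnegative combination of homogeneous inequalities that are valid for $P_C(K_V)$ and have supports of treedepth at most $k$.*

**Proof.** For $x\in R_k(V)$, take $z$ as in (1.2). Then $a^Tx\le a^Tz+\varepsilon\sum_e|a(e)|x(e)$ and $a^Tz\le0$, so the displayed inequality holds on $R_k(V)$. By Farkas' lemma, its left-hand side is that of a nonnegative combination of defining inequalities with total right-hand side at most 0. Each defining inequality has a nonnegative right-hand side, because the empty set is a cut. Hence those that occur are homogeneous. □

To optimize, we use the Sherali–Adams relaxation [22] in its usual probabilistic form. A *$k$-local system* assigns a probability distribution $\mu_A$ on $\{-1,1\}^A$ to each $A\subseteq V$ with $|A|\le k$, in such a way that $\mu_B$ is the marginal of $\mu_A$ whenever $B\subseteq A$. It determines the vector $x(uv)=\mu_{\{u,v\}}(\sigma_u\ne\sigma_v)$. Let $Q_k(G)$ be the set of restrictions of these vectors to $E$. It is the projection of a polytope defined by equations and at most $(2n+1)^k$ nonnegativity constraints.

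We have
$$P_C(G)\subseteq Q_k(G)\subseteq R_k(G). \tag{4.5}$$
The second inclusion follows from a standard sampling argument, cf. [23]. Given a graph $H$ of treedepth at most $k$, descend its forest and draw each sign from its local distribution conditioned on the signs of its ancestors. Every root-to-leaf path receives its prescribed distribution. Hence the restriction of $x$ to $H$ lies in $P_C(H)$.

**Corollary 4.6.** *Let $\mathcal G$ be a minor-closed class and fix $0<\varepsilon<\frac12$. The following are equivalent.*

(a) *Some complete graph is not in $\mathcal G$.*

(b) *For each $G\in\mathcal G$ there is a polytope $Q$, with $P_C(G)\subseteq Q\subseteq[0,1]^E$, that has an extended formulation with $2^{(\log n)^{O(1)}}$ inequalities and in which every point $x$ satisfies (1.2) for some $z\in P_C(G)$.*

**Proof.** Theorem 4.1 and (4.5) show that (a) implies (b).

For the converse we use a theorem of Kothari, Meka and Raghavendra [14, Corollary 1.3]. For every $\lambda<2$, a linear relaxation of the maximum cut problem on $n$ nodes with integrality gap at most $\lambda$ has size $2^{n^{\Omega(1)}}$. If (b) held for all complete graphs, it would give such relaxations of quasi-polynomial size, with $\lambda=1/(1-\varepsilon)$. □

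The following consequence uses both sides of (1.2), however small the coordinates of $x$ may be.

**Corollary 4.7.** *Let $G$ and $k$ be as in Theorem 4.1, with $\varepsilon<1$. Let $f,g\in\mathbb R_+^E$ be capacities and demands, with $g\ne0$, and put*
$$\varphi=\min\{f^Tx/g^Tx: x\in Q_k(G),\ g^Tx>0\}.$$
*Then*
$$\varphi\le\min_{S:\,g(\delta(S))>0}\frac{f(\delta(S))}{g(\delta(S))}\le\frac{1+\varepsilon}{1-\varepsilon}\,\varphi.$$

**Proof.** The first inequality follows from (4.5). For the second, let $x$ attain $\varphi$ and take $z$ as in (1.2). Then $f^Tz\le(1+\varepsilon)f^Tx$ and $g^Tz\ge(1-\varepsilon)g^Tx$. Some cut in a convex decomposition of $z$ has ratio at most $f^Tz/g^Tz$. □

For fixed $t$ and $\varepsilon$, the value of the sparsest cut is thus approximated by a linear program of quasi-polynomial size. The demands must lie on edges of $G$. With demands on arbitrary pairs, approximation within some constant factor greater than 1 is already NP-hard for treewidth 2 [12].

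## 5. Signed graphs

In a *signed graph* the edges are divided into a set $E_-$ of negative edges and a set $E_+$ of positive edges. The graph is *balanced* if $E_-$ is a cut. Its minors are obtained by deleting nodes and edges, reversing the signs on a cut, and contracting positive edges. An *odd $K_t$* is a $K_t$ with all edges negative.

A vector $a$ *conforms* to the signs if $a\ge0$ on $E_-$ and $a\le0$ on $E_+$. Guenin [11] proved that the cycle inequalities and the bounds suffice to maximize every conforming vector exactly when there is no odd $K_5$ minor. We give the support of an inequality the signs to which it conforms.

Balanced graphs may have large complete minors, so treedepth has to be modified. We use a block elimination distance in the sense of [8]. Let $\mathcal D_0$ be the class of balanced signed graphs. A signed graph belongs to $\mathcal D_k$ if each of its blocks $B$ is balanced or has a node $v$ with $B-v\in\mathcal D_{k-1}$. Here we allow parallel edges of opposite signs.

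By induction, $\mathcal D_k$ is closed under subgraphs, disjoint unions, and gluing two graphs at one node. Also, $H-Z\in\mathcal D_k$ implies $H\in\mathcal D_{k+|Z|}$.

For $k\ge1$, define $R'_k(V)$ and $R'_k(G)$ as in Section 1, using the valid inequalities whose signed supports lie in $\mathcal D_k$. These include (1.1). We first check that the same linear program enforces them.

**Lemma 5.1.** *$Q_{k+2}(G)\subseteq R'_k(G)$.*

**Proof.** An assignment of signs to nodes *frustrates* a negative edge if its ends agree, and a positive edge if they differ. Take $H\in\mathcal D_k$ and a $(k+2)$-local system. We construct a random assignment that has the prescribed distribution at each node and frustrates each edge of $H$ with at most its local probability.

Such assignments can be glued at cut nodes, so we may assume that $H$ is a block. Suppose first that $H$ is balanced. Let $\sigma^0$ frustrate no edge, and let $p_v$ be the local probability that $\sigma_v=\sigma^0_v$. Draw $\theta$ uniformly from $[0,1)$, and set $\sigma_v=\sigma^0_v$ exactly when $\theta<p_v$. An edge $uv$ is frustrated with probability $|p_u-p_v|$, which is at most its local probability.

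Otherwise $H-v\in\mathcal D_{k-1}$ for some $v$. Draw $\sigma_v$, and apply induction on $k$ to the conditioned system, which is $(k+1)$-local. The edges at $v$ receive exactly their local distributions.

If $a^Tz\le\alpha$ is valid and has signed support $H$, the expected value of $a^Tz$ on this random cut is at least $a^Tx$. Hence $a^Tx\le\alpha$. □

We need the following theorem of Geelen, Gerards, Reed, Seymour and Vetta.

**Theorem 5.2** [10]. *Let $t\ge4$ and $s\ge c_3t\sqrt{\log t}$. Suppose that a signed graph $G$ has a $K_s$-model but no odd $K_t$ minor. Then there is a set $Z$ of fewer than $8t$ nodes such that the unique block of $G-Z$ meeting at least three branch sets disjoint from $Z$ is balanced.*

In [10] all edges are negative, and the signed form follows by subdivision. Replace each positive edge by a path of two negative edges, and extend the model accordingly. This creates no odd $K_t$ minor, since $K_t$ has minimum degree at least 3. In the set supplied by [10], replace each new node by an old neighbor, taken from the same branch set when the new node lies in one. The block in the statement, once subdivided, lies in the bipartite block of [10].

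We take $c_3$ large enough that $s>16t$. The roots in the next proof are free sets of a tangle, as in Robertson and Seymour [19].

**Lemma 5.3.** *Let $G$ be a signed graph with $\nu\ge2$ nodes and no odd $K_t$ minor, where $t\ge4$. Put $s=\lceil c_3t\sqrt{\log t}\,\rceil$, and let $w,U,\eta$ be as in Section 3. Then either the conclusion of Theorem 3.3 holds, or there are disjoint node sets $Z$ and $B$ such that*

(a) *$|Z|\le2s$ and $G[B]$ is balanced;*

(b) *every component of $G-(Z\cup B)$ is light and has at most one neighbor in $B$.*

**Proof.** We may assume that deleting at most $2s$ nodes always leaves a heavy component, since otherwise we can take $B=\emptyset$. Put
$$\mathcal I=\{I\subseteq V:|I\setminus Y|\le|N(Y)|\text{ for every heavy }Y\}.$$
This family contains $\emptyset$ and is closed under subsets. We show that it is $s$-extendable.

Fix $I\in\mathcal I$ with $|I|<s$. The function $\psi(Y)=|N(Y)|-|I\setminus Y|$ is submodular, and it is nonnegative on heavy sets. Call a heavy set *tight* if $\psi$ vanishes on it. The set $V$ is tight.

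Let $Y_1,Y_2$ be tight. Their intersection has more than $\nu/3$ nodes and at most $2s$ neighbors. The heavy component of $G-N(Y_1\cap Y_2)$ therefore meets the intersection, and so lies inside it. Thus $Y_1\cap Y_2$ is heavy, and by submodularity it is tight.

Consequently there is a least tight set $Y_0$. If $v\in Y_0$, every heavy set avoiding $v$ has $\psi\ge1$, so $I\cup\{v\}\in\mathcal I$. Every heavy set meets $Y_0$, and hence $\mathcal I$ is $s$-extendable.

By Theorem 3.3, we may now assume that there is a $K_s$-model whose roots form a set $I\in\mathcal I$. Let $Z$ be given by Theorem 5.2, and let $B$ be the node set of the balanced block. Each component $Y$ of $G-(Z\cup B)$ has at most one neighbor in $B$, so $|N(Y)|\le8t$.

Suppose that $Y$ is heavy. Then $|I\cap Y|\ge s-8t>8t$, so some branch set meets $Y$ and avoids $N(Y)$. This branch set lies in $Y$, and all the others are adjacent to it. Therefore each branch set that avoids $Z$ and meets $B$ contains a node of $N(Y)\cap B$. There are at least three such branch sets and at most one such node, a contradiction. □

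**Theorem 5.4.** *Let $G$ be a signed graph with $n\ge3$ nodes and no odd $K_t$ minor, where $t\ge4$. Let $0<\varepsilon\le1$ and $k\ge c_4\,t^2(\log t)\,\varepsilon^{-2}\log^6n$. Then for every $x\in R'_k(G)$ there is $z\in P_C(G)$ such that*
$$z(e)\ge x(e)-\varepsilon\min\{x(e),1-x(e)\}\qquad\text{for }e\in E_-,$$
$$z(e)\le x(e)+\varepsilon\min\{x(e),1-x(e)\}\qquad\text{for }e\in E_+.$$

**Proof.** Extend $x$ to a point of $R'_k(V)$. The displayed conditions define a translate of an orthant. If it misses $P_C(G)$, separation gives (4.2) with $a$ conforming to $G$. Choose $U,h_0,\eta$ as in the proof of Theorem 4.1. With $s$ from Lemma 5.3, put $K=\lceil c_2s^2\eta^{-2}\log n\rceil\ge2s+1$.

We construct hosts $H_X\in\mathcal D_{Kh}$ satisfying (4.3). Adjacent nodes of $H_X$ will be joined either by an edge of $G$ with its own sign, or *doubly*, by one edge of each sign. In the definitions of a host and of $\pi$, we now admit only common neighbors that are doubly joined to both ends.

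The case $|X|=1$ is trivial. Otherwise apply Lemma 5.3 to $G[X]$. In the first outcome, proceed as in Theorem 4.1, making all new joins double. Deleting $Z$ leaves a member of $\mathcal D_{K(h-1)}$, and (4.3) follows as before.

In the second outcome, start with $G[B]$ and the hosts $H_Y$ of the components $Y$ of $G[X]-(Z\cup B)$. If $Y$ has a neighbor in $B$, join that neighbor doubly to all of $Y$. The resulting graph is in $\mathcal D_{K(h-1)+1}$, because it is obtained from members of that class by disjoint unions and by gluing at single nodes.

Now join each node of $Z$ doubly to all other nodes of $X$. Since $|Z|+1\le K$, this gives $H_X\in\mathcal D_{Kh}$. Every edge of $G[X]$ that does not lie inside a component $Y$ is present in $H_X$, so (4.3) holds.

Finally, apply Lemma 2.2 to $H_V$ with the admitted common neighbors. Apart from cancelling the edges outside $H_V$, it changes coefficients only on doubly joined pairs. The resulting valid inequality therefore has its signed support in $\mathcal D_{Kh_0}$, and $Kh_0\le k$ for a suitable $c_4$. As before, it is violated by $x$, contrary to $x\in R'_k(V)$. □

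**Remark 5.5.** Give capacity edges the positive sign and demand edges the negative sign. The proof of Corollary 4.7 uses only the two inequalities of Theorem 5.4. Its conclusion therefore holds for $Q_{k+2}(G)$, with $k$ as in Theorem 5.4, whenever this signed graph has no odd $K_t$ minor.

## References

[1] N. Alon, P. Seymour and R. Thomas, "A separator theorem for nonplanar graphs," *Journal of the American Mathematical Society* 3 (1990) 801–808.

[2] D. Avis, H. Imai and T. Ito, "Generating facets for the cut polytope of a graph by triangular elimination," *Mathematical Programming* 112 (2008) 303–325.

[3] D. Avis and H.R. Tiwary, "On the extension complexity of combinatorial polytopes," *Mathematical Programming* 153 (2015) 95–115.

[4] F. Barahona, "On cuts and matchings in planar graphs," *Mathematical Programming* 60 (1993) 53–68.

[5] F. Barahona and A.R. Mahjoub, "On the cut polytope," *Mathematical Programming* 36 (1986) 157–173.

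[6] M. Chimani, M. Juhnke-Kubitzke, A. Nover and T. Römer, "Cut polytopes of minor-free graphs," arXiv:1903.01817.

[7] V. Cohen-Addad, H. Le, M. Pilipczuk and M. Pilipczuk, "Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1," *Proceedings of FOCS* (2023), arXiv:2304.07268.

[8] Ö.Y. Diner, A.C. Giannopoulou, G. Stamoulis and D.M. Thilikos, "Block elimination distance," *Graphs and Combinatorics* 38 (2022).

[9] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences* 69 (2004) 485–497.

[10] J. Geelen, B. Gerards, B. Reed, P. Seymour and A. Vetta, "On the odd-minor variant of Hadwiger's conjecture," *Journal of Combinatorial Theory B* 99 (2009) 20–29.

[11] B. Guenin, "A characterization of weakly bipartite graphs," *Journal of Combinatorial Theory B* 83 (2001) 112–168.

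[12] A. Gupta, K. Talwar and D. Witmer, "Sparsest cut on bounded treewidth graphs: algorithms and hardness results," *Proceedings of STOC* (2013).

[13] P. Klein, S. Plotkin and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," *Proceedings of STOC* (1993).

[14] P.K. Kothari, R. Meka and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," *Proceedings of STOC* (2017), arXiv:1610.02704.

[15] H. Le, "Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$," arXiv:2611.31072.

[16] A. Magen and M. Moharrami, "Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy," *Proceedings of APPROX* (2009).

[17] OpenAI, "Planar graph metrics embed into $L_1$ with constant distortion," preprint (2026).

[18] S. Plotkin, S. Rao and W.D. Smith, "Shallow excluded minors and improved graph decompositions," *Proceedings of SODA* (1994).

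[19] N. Robertson and P.D. Seymour, "Graph minors. X. Obstructions to tree-decomposition," *Journal of Combinatorial Theory B* 52 (1991) 153–190.

[20] M. Romero, M. Wrochna and S. Živný, "Pliability and approximating Max-CSPs," arXiv:1911.03204.

[21] P.D. Seymour, "Matroids and multicommodity flows," *European Journal of Combinatorics* 2 (1981) 257–290.

[22] H.D. Sherali and W.P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM Journal on Discrete Mathematics* 3 (1990) 411–430.

[23] M.J. Wainwright and M.I. Jordan, "Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations," Technical Report 671, University of California, Berkeley (2004).
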